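# SMALL LOSS, SHORT PROOF: A SINC COUNTEREXAMPLE FOR CONSISTENCY TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consistency model is trained on an average over noise levels but generates from only one of them. Anonymous (2027) proved that the averaged loss can therefore vanish whilst the one-step error stays fixed. We give a simpler proof of this theorem. (i) The counterexample is a sinc interpolation between the identity map and a wrong constant. (ii) Its loss is controlled by the Lipschitz bound for the sine, one algebraic identity and one application of bounded convergence. (iii) The argument proves the full statement, with real-analytic maps and a weaker assumption on the pairing of levels. We also shorten the proof of the same paper's chain-model theorem to a telescoping sum.

## 1 INTRODUCTION

Consistency models turn noise into a sample with one network evaluation (Song et al., 2023). Easy Consistency Tuning (ECT; Geng et al., 2025) trains them by penalising the disagreement between the outputs at a random noise level and at a slightly lower one. Generation then uses a single start level $T'$.

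The title result of *Small Loss, Poor Generator* (Anonymous, 2027, Theorem 1), which we take as its main theorem, says that the penalty can tend to zero whilst the generator keeps any prescribed error. The maps involved are smooth, are 1-Lipschitz in their input and equal the identity at level 0.

The difficulty lies in the weighting. The loss divides each disagreement by the gap between the two levels, and this gap tends to zero with the level. Pointwise convergence of the disagreement is therefore not enough. The original proof confines the disagreement to two shrinking bands with bump functions, and estimates the two bands by different methods.

We use the sinc function instead. It equals 1 at the origin and can be scaled to vanish at $\pm T'$, which gives the required values at both ends. Multiplied by its argument, it becomes a sine wave of slope at most 1 and arbitrarily small height, which controls the loss at all levels together.

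Our contributions are two proofs. (i) Main theorem: we prove the counterexample theorem at full strength without splitting the loss into bands (Theorem 1). (ii) Chain model: we prove Theorem 3 of Anonymous (2027) without constructing a Markov process (Theorem 2). Both statements are due to that paper, apart from the small strengthening of the first.

## 2 PRELIMINARIES AND RELATED WORK

We fix notation, following Anonymous (2027), and then describe the closest results.

**Data and generator.** The data distribution is a point mass $\rho=\delta_y$ in $\mathbb R^d$, and $z\sim\mathcal N(0,I_d)$. A model is a map $f:\mathbb R^d\times[0,\infty)\to\mathbb R^d$ with $f(x,0)=x$. For a start level $T'>0$, the generator applies $f(\cdot,T')$ to a draw from $\gamma_{T'}=\mathcal N(y,T'^2I)$. Its error is the 2-Wasserstein distance $W_2(f(\cdot,T')_\#\gamma_{T'},\rho)$, where $\#$ denotes the pushforward.

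**The averaged loss.** A training path is a probability distribution $p$ on $(0,\infty)$. Each level $t$ is paired with a lower level $\tau(t)$, and the gap is $\Delta(t)=t-\tau(t)$. For $m\in\{1,2\}$, put

$$\mathcal L_m(f)=\int\frac{\mathbb E\,\big\|f(y+tz,t)-f(y+\tau(t)z,\tau(t))\big\|_2^m}{\Delta(t)}\;p(dt).\tag{1}$$

Here $\mathcal L_1$ is the value of ECT's loss, on which the stop-gradient has no effect, and $\mathcal L_2$ is its squared-norm version.

**Small losses and wrong samples.** The only earlier proof of Theorem 1 that we know is that of Anonymous (2027, Appendix A.1). Before it, Lee et al. (2025, Section 3) observed that truncated consistency training can collapse to a constant when the boundary level is rarely sampled, and they gave that level a point mass. Related failures are known for other objectives. Wang et al. (2026, Proposition 6.3) show that a MeanFlow residual averaged over destinations can miss the error at a prescribed destination. Zhao et al. (2026, Appendix C.3) note that a bump between grid points escapes a discrete velocity loss. Zhou (2026) shows that a small score error does not ensure Wasserstein convergence of a discretised sampler. Our proofs use none of these results.

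## 3 THE SINC CONSTRUCTION

For $n\ge1$, put $\omega_n=n\pi/T'$ and

$$k_n(t)=\frac{\sin(\omega_nt)}{\omega_nt}\quad(t\ne0),\qquad k_n(0)=1.$$

This function is real analytic on $\mathbb R$. We need two elementary facts about it.

(K1) $|k_n|\le1$ and $k_n(\pm T')=0$.

(K2) The function $t\,k_n(t)=\sin(\omega_nt)/\omega_n$ is 1-Lipschitz, and its absolute value is at most $T'/(n\pi)$.

Given a unit vector $v$ and $\alpha\ne0$, our maps are

$$f_n(x,t)=y+k_n(t)\,(x-y)+\alpha\,k_n(t-T')\,v.\tag{2}$$

## 4 THEORY OF THE LOSS AND THE CHAIN

**Assumptions.** Theorem 1 needs two conditions.

(B1) The pairing is Borel measurable, satisfies $0\le\tau(t)<t$ and is continuous at $T'$.

(B2) The set $\{t:\ t=T'\text{ or }\tau(t)=T'\}$ has $p$-measure zero.

Anonymous (2027) asks that $\tau$ be continuous, strictly increasing and unbounded, with $0<\tau(t)<t$, and that $p$ have no point mass at $T'$ or $\tau^{-1}(T')$. Those hypotheses imply (B1) and (B2).

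**Theorem 1 (Vanishing loss with a fixed error).** *Under (B1) and (B2), for any unit vector $v$ and any $\alpha\neq0$, the maps (2) are real analytic, are 1-Lipschitz in $x$ and satisfy $f_n(x,0)=x$. Both $\mathcal L_1(f_n)$ and $\mathcal L_2(f_n)$ tend to 0 as $n\to\infty$, and yet, for all $n$,*

$$f_n(\cdot,T')\equiv y+\alpha v,\qquad W_2\big(f_n(\cdot,T')_\#\gamma_{T'},\rho\big)=|\alpha|.$$

Each half of (K2) has one job. The height bound makes the disagreement on a pair tend to zero unless one of its levels is $T'$. The Lipschitz bound keeps the expected disagreement below a fixed multiple of the gap. Bounded convergence then applies (Appendix A.1).

Anonymous (2027) also studies the speed of training, in a chain model where the error $q_i$ at level $i$ relaxes at rate $\lambda_i$ towards the error one level below. The sum $R=\sum_i1/\lambda_i$ is called the resistance. The following is Theorem 3 of that paper.

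**Theorem 2 (The error at the top of the chain).** *Suppose that $q_0\equiv0$ and $\dot q_i=-\lambda_i(q_i-q_{i-1})$ with $\lambda_i>0$ for $1\le i\le N$, and that the increments $h_i=q_i(0)-q_{i-1}(0)$ are nonnegative. Put $H_i=\sum_{j=i+1}^NE_j/\lambda_j$, where the $E_j$ are independent exponential variables of mean 1. For $s\ge0$:*

*(i) $q_N(s)=\sum_{i=1}^Nh_i\,\mathbb P(H_{i-1}>s)$.*

*(ii) The solution $\tilde q$ with the same initial values and rates $\tilde\lambda_i\ge\lambda_i$ obeys $0\le\tilde q_N(s)\le q_N(s)$.*

*(iii) For $s>0$, we have $q_N(0)\,e^{-\lambda_Ns}\le q_N(s)\le q_N(0)\,R/s$.*

The idea is to hold each $q_i$ constant before time 0. Each level is then a randomly delayed copy of the level below, plus its own decaying increment, and summing over the levels gives (i) (Appendix A.2).

## 5 COMPARISON OF THE PROOFS

Table 1 lists what each proof of the main theorem has to do. Ours never locates the pairs on which the model disagrees with itself. It therefore has no use for the inverse of the pairing, its monotonicity or the measure of any band.

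Table 1: **Steps in the two proofs of Theorem 1.**

| Step | Anonymous (2027) | Appendix A.1 |
|---|---|---|
| Term at level 0 | Differentiates an exponential bump, changes variables and bounds $re^{-r}$ and $r^2e^{-r}$ | The sine is 1-Lipschitz |
| Term at level $T'$ | Introduces the measure $p(dt)/\Delta(t)$ and shows that it is finite near $T'$ and $\tau^{-1}(T')$ | The same Lipschitz bound, identity (3) and a positive gap near $T'$ |
| Limit | Three families of shrinking sets, with four loss contributions recombined | Bounded convergence, once for both losses |
| Resulting maps | Smooth | Real analytic |

The saving for Theorem 2 is smaller and concerns part (i). We do not need the random walker, the derivation of its backward equation or the identification of its mean with $q$.

## 6 CONCLUSION

Two translates of one sinc function show that a vanishing consistency loss is compatible with any fixed one-step error. The proof needs only elementary properties of the sine and bounded convergence. It also shows that requiring the model to be analytic does not remove the failure.

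## REFERENCES

Anonymous. Small loss, poor generator: Where consistency tuning should train for one-step generation. Submitted to the *International Conference on Learning Representations*, 2027.

Zhengyang Geng, Ashwini Pokle, Weijian Luo, Justin Lin, and J. Zico Kolter. Consistency models made easy. In *International Conference on Learning Representations*, 2025.

Paul J. Hurtado and Adam S. Kirosingh. Generalizations of the 'Linear Chain Trick': Incorporating more flexible dwell time distributions into mean field ODE models. *arXiv preprint arXiv:1808.07571*, 2018.

Sangyun Lee, Yilun Xu, Tomas Geffner, Giulia Fanti, Karsten Kreis, Arash Vahdat, and Weili Nie. Truncated consistency models. In *International Conference on Learning Representations*, 2025.

Claude E. Shannon. Communication in the presence of noise. *Proceedings of the IRE*, 37(1):10–21, 1949.

Yang Song, Prafulla Dhariwal, Mark Chen, and Ilya Sutskever. Consistency models. In *International Conference on Machine Learning*, 2023.

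Xiaoyu Wang, Yingli Wang, and Lingjiong Zhu. An end-to-end error analysis of MeanFlow for one-step generative modeling. *arXiv preprint arXiv:2612.42909*, 2026.

E. T. Whittaker. On the functions which are represented by the expansions of the interpolation-theory. *Proceedings of the Royal Society of Edinburgh*, 35:181–194, 1915.

An Zhao, Yixiang Zhou, Zejian Li, Yi Guo, Pei Chen, and Lingyun Sun. Trajectory-regularized distribution distillation for one-step generation. *arXiv preprint arXiv:2611.12978*, 2026.

Yiwei Zhou. Score accuracy along the forward diffusion does not certify numerical stability in diffusion sampling. *arXiv preprint arXiv:2607.08757*, 2026.

## A PROOFS

**Relation to earlier results.** The shape of (2), with one term for the boundary condition and one for the wrong output, comes from Anonymous (2027). So does the observation that the level times the coefficient of $x-y$ should be uniformly Lipschitz. Interpolation by translates of the sinc function is classical (Whittaker, 1915; Shannon, 1949). What we add is its use here and the global estimate (4), which replaces the analysis of bands. Solving a cascade of linear equations through exponential delays is the idea behind the linear chain trick (see Hurtado & Kirosingh, 2018). The integral formula in Appendix A.2 also appears in Anonymous (2027), as an equation for the walker, and we deduce (ii) and (iii) from (i) as that paper does.

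### A.1 Proof of Theorem 1

*Proof.* The maps are analytic because $k_n$ is. By (K1) and $k_n(0)=1$, they are 1-Lipschitz in $x$, with $f_n(x,0)=x$ and $f_n(x,T')=y+\alpha v$. The generator's error is thus $W_2(\delta_{y+\alpha v},\delta_y)=|\alpha|$.

For $t>0$, write $r=\tau(t)$, $u=t-T'$, $w=r-T'$ and $\Delta=t-r=u-w$. The difference inside the norm in (1) is $a_nz+\alpha b_nv$, where

$$a_n=t\,k_n(t)-r\,k_n(r),\qquad b_n=k_n(u)-k_n(w).$$

Its mean norm is at most $\sqrt d\,|a_n|+|\alpha||b_n|$, and its mean squared norm is $d\,a_n^2+\alpha^2b_n^2$. Since $|a_n|\le T'$ by (K2) and $|b_n|\le2$ by (K1), both integrands in (1) are at most

$$C\,\frac{|a_n|+|b_n|}{\Delta},$$

with $C$ depending only on $d$, $\alpha$ and $T'$. By the height bound in (K2), this tends to 0 whenever $u\ne0$ and $w\ne0$, and hence $p$-almost everywhere by (B2).

It remains to bound this quotient uniformly in $n$ and $t$. The Lipschitz bound in (K2) gives $|a_n|\le\Delta$. Applied to the braces in the identity

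$$u\,b_n=\{u\,k_n(u)-w\,k_n(w)\}-\Delta\,k_n(w),\tag{3}$$

it also gives $|u||b_n|\le2\Delta$. Adding $\Delta|b_n|\le2\Delta$ yields $(|u|+\Delta)|b_n|\le4\Delta$, and so

$$\frac{|a_n|+|b_n|}{\Delta}\le1+\frac{4}{|t-T'|+\Delta(t)}.\tag{4}$$

The last denominator is bounded away from zero: by (B1), $\Delta(t)\ge\Delta(T')/2>0$ on a neighbourhood of $T'$, and $|t-T'|$ has a positive lower bound outside it. Bounded convergence gives $\mathcal L_1(f_n)\to0$ and $\mathcal L_2(f_n)\to0$. □

### A.2 Proof of Theorem 2

*Proof.* (i) Put $X_i=E_i/\lambda_i$, and set $q_i(s)=q_i(0)$ for $s<0$. Each $q_i$ is then bounded on every half-line $(-\infty,s]$, so the expectations below exist. For $1\le i\le N$ and every real $s$,

$$q_i(s)=h_i\,\mathbb P(X_i>s)+\mathbb E\,q_{i-1}(s-X_i).\tag{5}$$

For $s<0$, this is the definition of $h_i$. For $s\ge0$, the right side equals

$$q_i(0)e^{-\lambda_is}+\int_0^s\lambda_ie^{-\lambda_ir}q_{i-1}(s-r)\,dr,$$

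which is the integrating-factor formula for $q_i(s)$.

The variable $H_i$ is independent of $X_i$, and $H_i+X_i=H_{i-1}$. Evaluating (5) at $s-H_i$ and averaging therefore gives

$$\mathbb E\,q_i(s-H_i)-\mathbb E\,q_{i-1}(s-H_{i-1})=h_i\,\mathbb P(H_{i-1}>s).$$

Sum over $i$. The left side telescopes to $q_N(s)$, because $H_N=0$ and $q_0\equiv0$.

(ii) With the $E_j$ fixed, raising the rates can only decrease each $H_{i-1}$. The claim follows from (i), since $h_i\ge0$.

(iii) From $X_N\le H_{i-1}\le H_0$ and Markov's inequality,

$$e^{-\lambda_Ns}\le\mathbb P(H_{i-1}>s)\le\mathbb EH_0/s=R/s.$$

Multiply by $h_i$, sum over $i$, and use (i) with $\sum_ih_i=q_N(0)$. □
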